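# Accelerated Single-Loop Variance Reduction with Optimal Cost at Each Level of Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel problems whose outer and inner objectives are averages of $m$ and $n$ functions. The single-loop method SBO-LSVRG reaches squared hypergradient norm $\epsilon$ in $\mathcal O((m+n)^{2/3}\epsilon^{-1})$ iterations, with memory linear in the dimension. The best known variance reduced methods need $\mathcal O((m+n)^{1/2}\epsilon^{-1})$ samples. We show that the assumptions of SBO-LSVRG allow a smaller exponent of $\epsilon$. Our method, SBO-LEAP, keeps the single loop and the linear memory, and stops after $\mathcal O(\epsilon^{-7/8})$ expected iterations for all $m$ and $n$. It uses $\mathcal O(m+\min\{m^{3/4}\epsilon^{-7/8},m^{1/2}\epsilon^{-1}\})$ outer samples, and the same bound with $n$ in place of $m$ holds for inner samples. There are no logarithmic factors. For $m+n\lesssim 1/\epsilon$, we prove that each of the three counts is optimal among randomized algorithms.

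## 1 Introduction

Hyperparameter selection and data reweighting lead to the finite-sum problem

$$\min_{x\in\mathbb R^d}\Phi(x)=F(y^\star(x),x),\qquad y^\star(x)=\arg\min_{y\in\mathbb R^p}G(y,x),\tag{StoBO}$$

where $F=\frac1m\sum_jF_j$ and $G=\frac1n\sum_iG_i$. Put $N=m+n$. The goal is a point with $\|\nabla\Phi(x)\|^2\le\epsilon$. One *sample* is the value, the gradient and one Hessian-vector product of a single component.

Dagréou et al. (2022) introduce an auxiliary vector $v$ and move $y,v,x$ together, with step sizes $\rho,\rho,\gamma$, against the directions

$$D_y=\nabla_yG,\qquad D_v=\nabla^2_{yy}G\,v+\nabla_yF,\qquad D_x=\nabla^2_{xy}G\,v+\nabla_xF.\tag{1}$$

SBO-LSVRG (Anonymous) estimates these directions by loopless SVRG (Kovalev et al., 2020). Its main theorem gives the rate $\mathcal O(N^{2/3}/T)$ with $\mathcal O(d+p)$ memory. SRBA (Dagréou et al., 2024) and SPABA (Chu et al., 2024) lower the sample count to $\mathcal O(\sqrt N/\epsilon)$.

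The lower bounds that match $\sqrt N/\epsilon$ do not control the Lipschitz constant of $\nabla^2F$. SBO-LSVRG and SRBA both assume that $\nabla^2F$ and $\nabla^3G$ are Lipschitz. We show that the complexity under these assumptions is governed by

$$\psi(\nu)=\min\{\nu^{3/4}\epsilon^{-7/8},\ \nu^{1/2}\epsilon^{-1}\}.$$

**Table 1.** Costs for (StoBO), omitting problem constants and one pass over the data.

| Method | Iterations | Outer samples | Inner samples |
|---|---|---|---|
| SBO-LSVRG | $N^{2/3}\epsilon^{-1}$ | $N^{2/3}\epsilon^{-1}$ | $N^{2/3}\epsilon^{-1}$ |
| SPABA (minibatches) | $\epsilon^{-1}$ | $N^{1/2}\epsilon^{-1}$ | $N^{1/2}\epsilon^{-1}$ |
| Yang et al. (2023) (full passes, nested loops) | $\tilde{\mathcal O}(\epsilon^{-7/8})$ | $\tilde{\mathcal O}(m\epsilon^{-7/8})$ | $\tilde{\mathcal O}(n\epsilon^{-7/8})$ |
| **SBO-LEAP** (minibatches) | $\epsilon^{-7/8}$ | $\psi(m)$ | $\psi(n)$ |
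| **Lower bound** ($N\lesssim1/\epsilon$) | $\epsilon^{-7/8}$ | $\psi(m)$ | $\psi(n)$ |

**Contributions.**

- a) One single-loop method with $\mathcal O(d+p)$ memory attains all three bounds (Theorem 1). Each level pays only for its own size. We also drop the assumption, made for SBO-LSVRG, that the outer direction has a bounded second moment along the run.
- b) None of the three counts can be reduced by spending more on the other two (Theorem 2). For the inner level this holds even with strongly convex quadratic $G_i$ and bounded $\nabla_yF$.
- c) Under a Polyak–Łojasiewicz (PL) inequality, we obtain an accelerated linear rate (Theorem 3).

## 2 Preliminary

### 2.1 Assumptions

**Assumption 1 (Convexity).** $G(\cdot,x)$ is $\mu$-strongly convex for every $x$.

**Assumption 2 (Smoothness).** The maps $\nabla F,\nabla^2F,\nabla G,\nabla^2G,\nabla^3G$ are Lipschitz. So are $\nabla F_j,\nabla G_i,\nabla^2_{yy}G_i,\nabla^2_{xy}G_i$, uniformly in $i$ and $j$.

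**Assumption 3 (Boundedness).** $\|\nabla_yF(y^\star(x),x)\|\le C_F$ for all $x$, and $\inf\Phi>-\infty$.

The letter $C$ and the notation $\mathcal O$ hide only the constants in these assumptions. We do not track the dependence on the condition number.

### 2.2 Useful Lemmas

Write $z=(y,v,x)$ and define the Lagrangian

$$\mathcal L=\mathcal L_F+\mathcal L_G,\qquad \mathcal L_F(z)=F(y,x),\qquad\mathcal L_G(z)=\langle v,\nabla_yG(y,x)\rangle .$$

For a *level* $\ell\in\{F,G\}$, the function $\mathcal L_\ell$ is an average of $n_\ell$ components $\mathcal L_{\ell,i}$, with $n_F=m$ and $n_G=n$. Since $\nabla\mathcal L=(D_v,D_y,D_x)$, the update along (1) is

$$z\mapsto z-P\nabla\mathcal L(z),\qquad P(g_y,g_v,g_x)=(\rho g_v,\rho g_y,\gamma g_x).$$

The matrix $P$ is indefinite but **symmetric**. This symmetry will let us use momentum without solving the inner problems.

Let $v^\star(x)$ solve $D_v(y^\star(x),v,x)=0$, so that $\|v^\star\|\le R:=C_F/\mu$. Put

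$$z^\star(x)=(y^\star(x),v^\star(x),x),\qquad \xi(z)=z-z^\star(x),\qquad \mathcal Z=\{z:\|v\|\le R+1\}.$$

**Lemma 1.** There is a constant $L\ge\max\{1,\mu\}$ with the following properties.

1. On $\mathcal Z$, the maps $\nabla\mathcal L_{\ell,i},\nabla\mathcal L,\nabla^2\mathcal L_\ell,\nabla^2\mathcal L$ are $L$-Lipschitz.
2. The map $z^\star$, its Jacobian and $\nabla\Phi$ are $L$-Lipschitz.
3. On $\mathcal Z$, $|\mathcal L(z)-\Phi(x)|\le L\|\xi(z)\|^2$ and $\|\xi(z)\|+\|\nabla\Phi(x)\|\le C\|\nabla\mathcal L(z)\|$.

We measure the tracking error by $\mathcal E(z)=(4L^2/\mu^2)\|\xi_y\|^2+\|\xi_v\|^2$.

**Lemma 2.** If $z\pm u\in\mathcal Z$ and $\|u\|\le1$, then

$$\mathcal E(z+u)+\big|\Phi(x+u_x)-\Phi(x-u_x)-2\langle\nabla\mathcal L(z),u\rangle\big|\le C\big(\mathcal E(z)+\mathcal E(z-u)+\|u\|^3\big).$$

**Lemma 3.** Let $\gamma\le\rho\le1/(2L)$ and $z\in\mathcal Z$. For any $g$, put $e=g-\nabla\mathcal L(z)$ and $\tilde z=z-Pg$. Then

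$$\begin{aligned}
\Phi(\tilde x)-\Phi(x)&\le-\tfrac\gamma4\|g_x\|^2+C\gamma(\mathcal E(z)+\|e\|^2),\\
\mathcal E(\tilde z)&\le(1-\tfrac{\mu\rho}2)\mathcal E(z)+C\rho\|e\|^2+C\tfrac{\gamma^2}{\rho}\|g_x\|^2,\\
\|Pg\|^2+|\langle g,Pg\rangle|&\le2\gamma\|g_x\|^2+C\rho(\mathcal E(z)+\|e\|^2).
\end{aligned}$$

## 3 Convergence Analysis of SBO-LEAP

### 3.1 SBO-LEAP

Momentum carries the iterate away from a fixed SVRG snapshot and inflates the variance. We therefore give the snapshots momentum too.

The method stores the iterate $z$ and an anchor $a$, with momentum $u=z-a$. For each level it stores a snapshot pair $(w_\ell,w'_\ell)$, with momentum $u_\ell=w_\ell-w'_\ell$. It also stores approximations $(h_\ell,h'_\ell)$ of $\nabla\mathcal L_\ell$ at these two points.

A *leap* extrapolates all pairs linearly, including the stored gradients, so it uses no samples. A *refresh* averages the momenta of the iterate and one snapshot. This preserves the total momentum and dissipates enough energy to pay for that level's variance.

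**Parameters.** Let $\Delta$ be a known upper bound on $\Phi(x^0)-\inf\Phi+\|\xi(z^0)\|^2$. Take small constants $c$ and $\lambda\le c^4$, an integer $J\ge1$, and $0<D\le\lambda J^{-3}$. Set

$$\rho=c,\quad\alpha=c^2,\quad\gamma=c^3,\quad s=\min\Big\{1,\frac{D^2}{\Delta}\Big\},\quad\theta_\ell=\frac{\lambda}{\min\{n_\ell^{1/4},J\}},\quad b_\ell=\Big\lceil\frac1{\lambda\theta_\ell^3}\Big\rceil .$$

Call level $\ell$ *small* if $n_\ell\le J^4$, and *large* otherwise.

- For a small level, put $\beta_\ell=\theta_\ell$ and $q_\ell=1$.
- For a large level, put $\beta_\ell=0$, $q_\ell=J^2/\sqrt{n_\ell}$ and $B_\ell=\lceil J^2\sqrt{n_\ell}/\lambda^4\rceil$.

Let $\delta^b_\ell(z,w)$ be the mean of $\nabla\mathcal L_{\ell,i}(z)-\nabla\mathcal L_{\ell,i}(w)$ over $b$ fresh independent uniform indices. Let $\Pi_R$ project the $v$-block onto the ball of radius $R$.

> **Algorithm 1: SBO-LEAP**
>
> Set $z,a,w_\ell,w'_\ell\leftarrow\Pi_Rz^0$ and $h_\ell,h'_\ell\leftarrow\nabla\mathcal L_\ell(z)$. The first *episode* begins, in the *active* state.
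>
> At each iteration draw one move: a leap with probability $\alpha$, a refresh of level $\ell$ with probability $\beta_\ell$, or a step with probability $\pi=1-\alpha-\beta_F-\beta_G$. In the inactive state, a restart replaces any leap or refresh.
>
> **Step.** Put $g=\sum_\ell\big(h_\ell+\delta_\ell^{b_\ell}(z,w_\ell)\big)$ and $\tilde z=z-Pg$. Set $z\leftarrow\Pi_{R+1}\tilde z$. If $\|\tilde z-a\|>D$, become inactive.
>
> **Leap.** Replace $(z,a)$ by $(2z-a,z)$, and do the same to each $(w_\ell,w'_\ell)$ and $(h_\ell,h'_\ell)$. If this is the episode's $J$-th leap, become inactive and run the test with probability $s$.
>
> **Refresh $\ell$.** Set $z\leftarrow a+(u+u_\ell)/2$. Then set $(w_\ell,w'_\ell)\leftarrow(z,a)$ and $(h_\ell,h'_\ell)\leftarrow(\nabla\mathcal L_\ell(z),\nabla\mathcal L_\ell(a))$.
>
> **Restart.** Let $z^+$ be $\Pi_Rz$ or $\Pi_Ra$, by a fair coin. For each level, set $h_\ell\leftarrow\nabla\mathcal L_\ell(z^+)$ with probability $q_\ell$, and $h_\ell\leftarrow h_\ell+\delta^{B_\ell}_\ell(z^+,w_\ell)$ otherwise. Set $h'_\ell\leftarrow h_\ell$ and $z,a,w_\ell,w'_\ell\leftarrow z^+$. A new episode begins, in the active state.
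>
> *Test.* If the episode has had a step, let $\bar z$ be the mean of the points where its steps began. Return $\bar z$ if $\|\nabla\mathcal L(\bar z)\|\le6D/(\gamma J)$.

Minibatches and $\bar z$ are accumulated as running sums, so the memory is $\mathcal O(d+p)$.

### 3.2 Convergence Analysis

**Theorem 1 (Convergence of SBO-LEAP).** Let Assumptions 1–3 hold, with $\Delta\ge1$ and $0<\epsilon\le1$. Take $c$, and then $\lambda$, small enough in terms of the problem constants. Set $J=\lceil\epsilon^{-1/8}\rceil$ and $D=\lambda J^{-3}$. Then Algorithm 1 stops almost surely, and its output satisfies $\|\nabla\Phi(\bar x)\|^2\le\epsilon$. In expectation it uses

$$\mathcal O(\Delta\epsilon^{-7/8})\text{ iterations},\qquad\mathcal O(m+\Delta\psi(m))\text{ outer samples},\qquad\mathcal O(n+\Delta\psi(n))\text{ inner samples}.$$

In terms of the number $T$ of iterations, the rate $N^{2/3}/T$ becomes $T^{-8/7}$. The total sample bound never exceeds that of SPABA by more than a constant factor. When $N^2\epsilon<1$, it is smaller by the factor $(N^2\epsilon)^{-1/8}$.

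**Corollary 1 (Minimax optimization).** If $m=n$ and $G_i=-F_i$, then $\nabla_yF(y^\star(x),x)=0$. Hence Theorem 1 applies under Assumptions 1 and 2 whenever $\Phi$ is bounded below.

For the lower bound, a *round* is a batch of samples whose arguments are all chosen before any answer is seen. An iteration of Algorithm 1 takes $\mathcal O(1)$ rounds.

**Theorem 2 (Optimality).** There is an absolute constant $c_0>0$ for which the following holds. Fix $m,n$, $\Delta\ge1$, any finite $T$, and one of these restrictions:

- (a) fewer than $c_0\Delta\psi(m)$ outer samples, where $\epsilon\le c_0/m$;
- (b) fewer than $c_0\Delta\psi(n)$ inner samples, where $\epsilon\le c_0/n$;
- (c) fewer than $c_0\Delta\epsilon^{-7/8}$ rounds, where $\epsilon\le c_0$.

There is a random finite-dimensional instance that satisfies Assumptions 1–3 with absolute constants and has initial gap at most $\Delta$ at $z^0=0$. On this instance, every randomized algorithm that obeys the restriction and takes at most $T$ samples in all achieves $\|\nabla\Phi\|^2\le\epsilon$ with probability at most $1/10$.

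By truncation and Markov's inequality, the same orders are necessary for dimension-free bounds on expected costs. In these ranges the additive terms $m$ and $n$ of Theorem 1 are dominated, so the upper and lower bounds match.

**Assumption 4 (PL).** For some $\mu_\Phi\in(0,1]$, we have $\|\nabla\Phi\|^2\ge2\mu_\Phi(\Phi-\inf\Phi)$.

**Theorem 3 (Convergence under PL).** Let Assumptions 1–4 hold, with $\Delta\ge1\ge\epsilon$. Successive runs of Algorithm 1 return a point with $\Phi-\inf\Phi\le\epsilon$ in $\mathcal O(T_\epsilon)$ expected iterations, where

$$T_\epsilon=\Delta+\Delta^{1/8}\mu_\Phi^{-7/8}+\mu_\Phi^{-1/2}\log(2\Delta/\epsilon).$$

Level $\ell$ uses $\mathcal O(n_\ell\log(2\Delta/\epsilon)+n_\ell^{3/4}T_\epsilon)$ samples in expectation.

## 4 Related Works

**Bilevel optimization.** Zhou & Niu (2026) and Ying et al. (2026) sharpen the condition-number dependence of the $\sqrt N/\epsilon$ bound and avoid Hessian-vector products. The exponent $7/8$ was known, up to logarithms, for exact derivatives with inner solvers (Yang et al., 2023; Wang et al., 2024; Chen et al., 2025). Dagréou et al. (2024) prove a lower bound in $m$ for a restricted class of algorithms.

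**Single-level sums.** Agarwal et al. (2017) obtained the term $\tilde{\mathcal O}(n^{3/4}\epsilon^{-7/8})$ with nested linear solvers. Q. Zhou (2026) showed that $\psi(n)$ is optimal up to logarithms under averaged smoothness, using Peng et al. (2026) at low accuracy. These are the closest results to ours. They concern one sum with unbiased component gradients. Here the hypergradient has to be tracked, and two sample counts and the iteration count are made optimal together.

**Ideas used in the algorithm.**

- Restarting on distance and returning an averaged point follow Li & Lin (2023).
- Acceleration at random times appears in Even et al. (2021) and Hermant et al. (2026).
- Momentum for SVRG, including damping toward the snapshot, is due to Allen-Zhu (2017; 2018).
- The restart update of a large level is PAGE (Li et al., 2021).
- The projection of $v$ is as in SRBA.

To our knowledge, the extrapolated snapshots, the averaging of momenta and the energy built from the indefinite matrix $P$ are new.

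**Ideas used in the lower bound.** We build on the chains of Carmon et al. (2020) and the smooth gates of Arjevani et al. (2023). For one function, the sharp exponent is due to D. Zhou (2026) and, for randomized methods, Zhang et al. (2026). Gated random linear systems, analysed by conditioning Haar matrices, appear in Zhang et al. (2026) and Q. Zhou (2026). We give a separate construction because Assumption 2 needs every component to be smooth and Assumption 3 needs $\nabla_yF$ to be bounded.

## 5 Future Work

The sharp dependence on the condition number is not determined here. Neither is the sample complexity of a level with far more than $1/\epsilon$ components. Our constants are conservative, and we have not tested the method numerically.

## 6 Conclusion

Under the smoothness assumed for SBO-LSVRG, the $\epsilon^{-1}$ rate can be improved. A loopless SVRG method with moving snapshots needs $\epsilon^{-7/8}$ iterations, $\psi(m)$ outer samples and $\psi(n)$ inner samples. For $N\lesssim1/\epsilon$, each of these counts is optimal.

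## A Basic Facts

**Proof of Lemma 1.** Part 1 follows from Assumption 2, since $v$ is bounded on $\mathcal Z$ and a Lipschitz map has a bounded derivative.

The $(y,v)$-Hessian of $\mathcal L$ is
$$\begin{pmatrix}\nabla^2_{yy}\mathcal L&\nabla^2_{yy}G\\\nabla^2_{yy}G&0\end{pmatrix}.$$
Its inverse is bounded on $\mathcal Z$ by Assumption 1. By the implicit function theorem, $z^\star$ has a bounded Lipschitz Jacobian. Moreover $\mathcal L(z^\star(x))=\Phi(x)$ and $\nabla\mathcal L(z^\star(x))=(0,0,\nabla\Phi(x))$. This gives part 2 and, by Taylor's formula, the first claim of part 3.

Finally,
$$D_y(z)=H_1\xi_y,\qquad\|D_v(z)-H_2\xi_v\|\le L\|\xi_y\|,\qquad\mu I\preceq H_1,H_2\preceq LI.\tag{2}$$
Here $H_2=\nabla^2_{yy}G(y,x)$, and $H_1$ is the mean of that Hessian between $y^\star(x)$ and $y$. Hence $\|\xi\|\le C\|\nabla\mathcal L\|$. Also $\|\nabla\Phi\|\le\|\nabla\mathcal L\|+L\|\xi\|$. ∎

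**Proof of Lemma 2.** Lemma 1 gives $\|\xi(z+u)-2\xi(z)+\xi(z-u)\|\le L\|u\|^2$, which bounds $\mathcal E(z+u)$. Taylor's formula gives
$$|\mathcal L(z+u)-\mathcal L(z-u)-2\langle\nabla\mathcal L(z),u\rangle|\le L\|u\|^3/3.$$
Now replace $\mathcal L$ by $\Phi$ at $z\pm u$, using part 3 of Lemma 1. ∎

**Proof of Lemma 3.** We have $\|g-(0,0,\nabla\Phi(x))\|\le L\|\xi\|+\|e\|$, which gives the third claim. The first follows from
$$\Phi(\tilde x)-\Phi(x)\le-\tfrac\gamma2(1-L\gamma)\|g_x\|^2+\tfrac\gamma2\|g_x-\nabla\Phi(x)\|^2 .$$

For the second, put $t=\rho\|e\|+L\gamma\|g_x\|$. By (2),
$$\|\tilde\xi_y\|\le(1-\mu\rho)\|\xi_y\|+t,\qquad\|\tilde\xi_v\|\le(1-\mu\rho)\|\xi_v\|+\rho L\|\xi_y\|+t.$$
Square these using $((1-\mu\rho)A+B)^2\le(1-\mu\rho)A^2+B^2/(\mu\rho)$. This gives
$$\mathcal E(\tilde z)\le(1-\mu\rho)\mathcal E(z)+(2\rho L^2/\mu)\|\xi_y\|^2+Ct^2/\rho.$$
The middle term is at most $\mu\rho\,\mathcal E(z)/2$. ∎

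## B Missing Proofs

### B.1 Proof of Theorem 1

We prove a statement for general $J$ and $D$.

**Proposition 1.** For small enough $c$ and $\lambda$, Algorithm 1 runs $H=\mathcal O(1+\Delta/D^2)$ episodes in expectation. It takes $\mathcal O(JH)$ expected iterations. Level $\ell$ uses $\mathcal O\big(n_\ell+H\min\{n_\ell^{3/4}J,\ n_\ell^{1/2}J^2\}\big)$ samples in expectation.

In this proof, $C$ is independent of $c$ and $\lambda$, while $C'$ may depend on $c$. We may assume $1-\pi\le2\alpha\le1/4$.

**STEP 1: Bound the error of the estimator.** Let $z_0$ be the first point of the current episode, and put $r=2JD\le1$.

In the active state, $\|u\|\le D$ and $\|u_\ell\|\le D$. After $k$ leaps, $a$ and $w'_\ell$ lie within $kD$ of $z_0$. So $a,w_\ell,w'_\ell$ always lie within $r$ of $z_0$, and so does $z$ while active. Consequently all query points lie in $\mathcal Z$. Also, the projection has no effect on a step that keeps the state active.

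Let $o_\ell=h_\ell-\nabla\mathcal L_\ell(w_\ell)$.

- For a small level, both stored gradients are exact after a refresh or restart. Along the following leaps, $o_\ell$ has second differences of norm at most $LD^2$. Hence $\|o_\ell\|\le Lr^2$.
- For a large level, $w_\ell=z_0$ and $u_\ell=0$, and $o_\ell$ is constant during the episode.

Thus $\omega=2Lr^2+\sum_{\ell\text{ large}}\|o_\ell\|$ is fixed at the start of the episode and bounds the bias of $g$.

Let $\mathbb E_t$ condition on the past, and let $\mathcal D$ denote the conditional expected change in one iteration. Let $g$ be the estimator that a step would use. Put $S_\ell=\|z-w_\ell\|^2$ and

$$\begin{gathered}
X=\gamma\,\mathbb E_t\|g_x\|^2,\quad Y=\rho\,\mathcal E(z),\quad A=\alpha\,\mathcal E(a),\quad W=\mathbb E_t\|g-\nabla\mathcal L(z)\|^2,\quad Q=\lambda D^2/J,\\
\Gamma=\mathbf 1_{\rm active}\sum_\ell\beta_\ell\|u-u_\ell\|^2,\qquad\Xi=\sum_\ell\theta_\ell^3S_\ell,\qquad I=\mathbf 1_{\rm inactive}\,\alpha\sum_\ell\theta_\ell^2S_\ell .
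\end{gathered}$$

Note that $D^3\le Q$ and $r^2D^2\le4Q$. The choice of $b_\ell$ gives
$$W\le\omega^2+L^2\lambda\,\Xi.\tag{3}$$

Consider a move of probability $p'$ that adds a vector $f$ to $z-w_\ell$. By Young's inequality, it contributes at most
$$\theta_\ell S_\ell/4+(p'+4p'^2/\theta_\ell)\,\mathbb E_t\|f\|^2$$
to $\mathcal DS_\ell$. There are three such moves:

- a step, with $\|f\|\le\|Pg\|$;
- a leap, with $f=u-u_\ell$;
- a refresh of the other level $\ell'$, with $f=(u_{\ell'}-u)/2$.

In the active state, $S_\ell$ is reset to zero with probability $\theta_\ell$ if the level is small. If it is large, we use instead $\theta_\ell^3S_\ell\le4Q$ and $\theta_\ell\|u-u_\ell\|^2\le Q$. In the inactive state, $S_\ell$ is reset with probability at least $\alpha$. Multiplying by $\theta_\ell^2$ and applying Lemma 3, we get
$$\mathcal D\sum_\ell\theta_\ell^2S_\ell\le-\tfrac14\Xi-\tfrac12I+Cc(X+Y+W+\Gamma)+CQ.\tag{4}$$

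**STEP 2: Bound the tracking errors.** Projections do not increase $\mathcal E$. Use Lemma 3 for a step and Lemma 2 for a leap. After a refresh, $\mathcal E(z^+)\le2\mathcal E(z)+C\|u-u_\ell\|^2$. After a restart, the mean of $\mathcal E(z^+)$ is at most $(\mathcal E(z)+\mathcal E(a))/2$. Therefore

$$\begin{aligned}
\mathcal D\mathcal E(z)&\le-\tfrac\mu4Y+C(cX+cY+A+W+\Gamma+Q),\\
\mathcal D\mathcal E(a)&\le-\tfrac12A+cY.
\end{aligned}\tag{5}$$

The first bound also holds with $\tilde z$ in place of its projection.

**STEP 3: Bound the energy.** Define the quadratic form
$$\kappa(f)=\alpha\langle f,P^{-1}f\rangle=\|f_x\|^2/c+2c\langle f_y,f_v\rangle,$$
and let $\mathcal N$ be the Jacobian of $\xi$ at $z_0$. By Lemma 1 there is a constant $C_0\ge1$ such that, for all $f,z,a$,
$$\|f\|^2\le C_0(\|f_x\|^2+\|\mathcal Nf\|^2),\qquad\|u\|^2\le C_0(\|u_x\|^2+\mathcal E(z)+\mathcal E(a)).$$
For small $c$ it follows that
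$$\kappa(f)+\frac{\|\mathcal Nf\|^2}c\ge\frac{\|f\|^2}{2C_0c},\qquad\kappa(u)+\mathcal E(z)+\mathcal E(a)\ge\frac{\|u\|^2}{2C_0}.\tag{6}$$

Let $M$ be the sum of $g-\mathbb E_tg$ over the episode's steps so far, and put
$$K=\frac1\pi\Big[\kappa(u)+\mathcal E(z)+\mathcal E(a)+\sum_\ell\Big(\kappa(u_\ell)+\frac2c\|\mathcal Nu_\ell\|^2\Big)\Big]+\|M\|^2 .$$
By (6), $K\ge\|u\|^2/(2C_0)+\|M\|^2$. The energy is
$$V_0=\Phi(x)+\Phi(a_x)+\mathbf 1_{\rm active}K .$$

On the iteration at which the state becomes inactive, let $\tilde K$ be the updated value of $K$, computed before projection. On all other iterations put $\tilde K=0$. We examine each move.

*Steps and leaps while active.* A step changes $\kappa(u)$ by $-2\alpha\langle g,u\rangle+\alpha\langle g,Pg\rangle$. So the term $\kappa(u)/\pi$ contributes at most
$$-2\alpha\langle\nabla\mathcal L(z),u\rangle+2\omega D+Cc(X+Y+W).$$
A leap leaves all momenta unchanged. It changes $\Phi(x)+\Phi(a_x)$ by $\Phi(x+u_x)-\Phi(x-u_x)$. By Lemma 2, this contributes at most
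$$2\alpha\langle\nabla\mathcal L(z),u\rangle+C(Y+A+Q).$$
The two inner products cancel exactly. In addition, $\mathcal D\|M\|^2\le W$.

*Refreshes.* Let $f=u-u_\ell$. The sum $\kappa(u)+\kappa(u_\ell)$ changes by $-\kappa(f)/2$. The term $2\|\mathcal Nu_\ell\|^2$ changes by at most
$$\|\mathcal Nu\|^2-\|\mathcal Nu_\ell\|^2\le2\|\mathcal Nu\|^2-\tfrac12\|\mathcal Nf\|^2 .$$
Since $\xi$ has a Lipschitz Jacobian, $\|\mathcal Nu\|^2\le C(\mathcal E(z)+\mathcal E(a)+r^2D^2)$. By (6) and $\beta_\ell\le c^4$, these terms contribute at most
$$-\Gamma/(4C_0c)+C(Y+A+Q).$$
The value $\Phi(x)$ grows by at most $\|\nabla\Phi(x)\|^2+C\|f\|^2$. We have $\|\nabla\Phi(x)\|^2\le C(\mathbb E_t\|g_x\|^2+\mathcal E(z)+W)$, so this contributes at most $Cc(X+Y+W)+C\Gamma$.

*Restarts.* The fair coin preserves the mean of $\Phi(x)+\Phi(a_x)$. The term $K$ reappears with value $2\mathcal E(z^+)/\pi$, which contributes at most $C(Y+A)$.

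Add the decrease of $\Phi$ in a step (Lemma 3), and use (5) for the tracking terms inside $K$. In both states,
$$\mathcal DV_0\le-\mathbb E_t\tilde K-\frac X8-\frac{\Gamma}{4C_0c}+C(cX+Y+A+W+\Gamma+Q+\omega D).\tag{7}$$

**STEP 4: Combine the estimates.** Let
$$V=V_0+C_1\mathcal E(z)+C_2\mathcal E(a)+\sum_\ell\theta_\ell^2S_\ell .$$
Choose $C_1$ large enough to absorb the term $CY$ in (7). Then choose $C_2$ large enough to absorb all terms in $A$. Finally take $c$ small. By (3)–(7), the total coefficients of $X,Y,A,\Gamma,\Xi$ are then nonpositive, and
$$\mathcal DV\le-\mathbb E_t\tilde K-\tfrac12I+C(Q+\omega D+\omega^2).\tag{8}$$

Stop the run at termination or at a fixed finite time, whichever comes first. All random variables then take finitely many values. Let $H$ be the expected number of episodes begun, and put
$$\mathbf K=\mathbb E\sum_t\tilde K,\qquad\mathbf I=\mathbb E\sum_tI,\qquad Z=\mathbb E\sum_{\rm episodes}J^2\omega^2 .$$

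Given its start, an episode has expected length at most $(J+1)/\alpha$. Also $V-2\inf\Phi$ is nonnegative and is initially at most $C\Delta$. Sum (8) and use $J\omega D\le\lambda D^2+J^2\omega^2/\lambda$:
$$\mathbf K+\tfrac12\mathbf I\le C'(\Delta+\lambda D^2H+Z/\lambda).\tag{9}$$

At a restart, a large level satisfies
$$\mathbb E\|o_\ell^+\|^2\le(1-q_\ell)\|o_\ell\|^2+L^2(r^2+S_\ell)/B_\ell ,$$
and initially $o_\ell=0$. The expected sum of $S_\ell$ over all restarts is at most $2\mathbf I/\theta_\ell^2=2\mathbf IJ^2/\lambda^2$. Sum the recursion, using $q_\ell B_\ell\ge J^4/\lambda^4$ and $Jr^2\le4\lambda D$. This gives $Z\le C\lambda^2(D^2H+\mathbf I)$. For small $\lambda$, (9) now yields
$$\mathbf K+Z\le C'(\Delta+\lambda D^2H).\tag{10}$$

**STEP 5: Count the episodes.** Call an episode *short* if its $J$-th leap precedes its $J$-th step. This requires $J$ leaps among its first $2J-1$ steps and leaps. By Markov's inequality, it has conditional probability at most $4\alpha\le1/2$.

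Call an episode *good* if it reaches its $J$-th leap and would pass the test. Each good episode ends the run with probability $s$. So there are at most $1/s$ good episodes in expectation.

We claim that every other episode that becomes inactive satisfies
$$\tilde K+J^2\omega^2\ge D^2/(2C_0).\tag{11}$$
If it became inactive at a step, then $\|\tilde z-a\|>D$, and (11) follows from the lower bound on $K$.

Otherwise it made $\tau\ge J$ steps before its $J$-th leap. Leaps and refreshes preserve $u+u_F+u_G$, so this vector equals $-P\sum g$, where the sum runs over those steps. Hence $\|\sum g\|\le3D/\gamma$. By Taylor's formula, $\nabla\mathcal L(\bar z)$ is within $2Lr^2\le\omega$ of the mean of $\nabla\mathcal L$ over the steps. Thus
$$\frac{6D}{\gamma J}<\|\nabla\mathcal L(\bar z)\|\le\frac{3D}{\gamma J}+\frac{\|M\|}J+2\omega .$$
So $\max\{\|M\|,J\omega\}>D$, which proves (11).

Only the last episode can still be active. Combining (10) and (11),
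$$\Big(\frac H2-1-\frac1s\Big)\frac{D^2}{2C_0}\le C'(\Delta+\lambda D^2H).$$
For small $\lambda$ this gives $H=\mathcal O(1+\Delta/D^2)$. The bound does not depend on the time limit, which can therefore be removed by monotone convergence.

It remains to count samples. An episode has $\mathcal O(J)$ expected iterations.

- A small level costs $\mathcal O(b_\ell+\beta_\ell n_\ell)=\mathcal O(n_\ell^{3/4})$ per iteration, and $n_\ell\le n_\ell^{3/4}J$ per restart.
- A large level costs $\mathcal O(Jb_\ell+q_\ell n_\ell+B_\ell)=\mathcal O(J^2\sqrt{n_\ell})$ per episode.
- The expected number of tests is at most $sH=\mathcal O(1)$, and each costs one pass.

This proves Proposition 1.

With the parameters of Theorem 1, $H=\mathcal O(\Delta J^6)$, which gives the three counts. By Lemma 1, the output satisfies $\|\nabla\Phi(\bar x)\|\le C'\lambda J^{-4}\le\sqrt\epsilon$ for small $\lambda$. ∎

### B.2 Proof of Theorem 2

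Notation in this subsection is local, and unspecified constants are absolute. Let $\nu$ be $m$, $n$ or $1$ in cases (a), (b) and (c), respectively.

**STEP 1: Build one hard linear system.** Fix $k\ge1$ and a large integer $h$. Let $E_l=\mathbb R^{h\nu^l}$ for $0\le l\le k$. For $0\le l<k$, draw independent Haar orthogonal matrices $O_l=[O_{l,1},\dots,O_{l,\nu}]$, with blocks $O_{l,i}:E_l\to E_{l+1}$. Put $U_{l,i}=\sqrt\nu\,O_{l,i}$.

Extend this path to the nodes $-k<l<2k$. Use copies of $E_0$ on the left and of $E_k$ on the right, with $U_{l,i}=I$ on the new edges. Each mean $U_l=\frac1\nu\sum_iU_{l,i}$ is an isometry. Define symmetric matrices on $\bigoplus_lE_l$ by
$$\langle x,M_ix\rangle=\|x\|^2+k^2\sum_{l=1-k}^{2k-2}\big(\|x_{l+1}\|^2+\|x_l\|^2-2\langle x_{l+1},U_{l,i}x_l\rangle\big).$$
Then $\|M_i\|\le5k^2\sqrt\nu$, and their mean satisfies $M\succeq I$.

Draw an independent uniform unit vector $u_0\in E_0$, and extend it to all nodes so that $u_{l+1}=U_lu_l$. Define the unit vectors
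$$a=k^{-1/2}(u_l\mathbf 1_{l\le0})_l,\qquad b=k^{-1/2}(u_l\mathbf 1_{l\ge k})_l,$$
and put $x^*=M^{-1}a$. We call these data a *link*. We claim that
$$\|x^*\|\le1,\qquad\langle b,x^*\rangle\ge2\eta,\qquad\eta:=e^{-9}/6.\tag{12}$$

The first bound follows from $M\succeq I$. For the second, $x^*=(s_lu_l)_l$, where $(I+k^2\Lambda)s=k^{-1/2}\mathbf 1_{l\le0}$ and $\Lambda$ is the path Laplacian. Thus $s\ge0$ and $\sum_ls_l=\sqrt k$. Summing the equations beyond node $l$ gives
$$s_l-s_{l+1}\le k^{-2}\sum_{l'>l}s_{l'},$$
with equality for $l\ge0$. So $s$ is nonincreasing on $l\ge0$, and $\max s\le(1+3/k)^{3k}s_{2k-1}$. Hence $s_l\ge e^{-9}/(3\sqrt k)$ for $l\ge k$, which proves (12).

**Lemma 4.** In each *turn*, a player submits an index $i$ and a list of vectors, and receives their products with $M_i$. The player takes some turns without knowing $u_0$. It is then told $u_0$ and takes $t+1$ more turns, where $t=\lfloor\eta^2\nu k/22\rfloor$. Suppose the numbers of turns and vectors are bounded independently of $h$. Then the probability that some submitted vector is within $\eta$ of $x^*$ tends to zero as $h\to\infty$, uniformly over players.

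*Proof.* Fix the player's random seed. We give the player extra information. We maintain subspaces $V_0\subset E_0$ and $Q_{l,i}\subset E_l$ for $0\le l<k$, all initially zero. We reveal $O_{l,i}$ on $Q_{l,i}$, and put $V_{l+1}=\bigoplus_iO_{l,i}Q_{l,i}$. Two operations are used, and each preserves $Q_{l,i}\subset V_l$.

- *Absorb $f\in E_l$.* If $l=0$, add $f$ to $V_0$. If $l\ge1$ and $f\notin V_l$, let $f^\perp$ be its normalized component orthogonal to $V_l$. Reveal $(f_1,\dots,f_\nu)=O_{l-1}^\top f^\perp$. Add each $f_i$ to $Q_{l-1,i}$, and then absorb each $f_i$ in $E_{l-1}$. Afterwards $f\in V_l$.
- *Advance $i$.* Replace $Q_{l,i}$ by the current $V_l$, simultaneously for all $l$.

In each turn we absorb every block of every submitted vector and then advance the submitted index. The revealed data determine the answers. All dimensions of these subspaces, and the number of operations, are bounded independently of $h$.

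Each disclosure applies one $O_l$ or $O_l^\top$ to a vector determined by the past. By Haar invariance, the $O_l$ remain conditionally independent, each uniform subject to its revealed values.

Let $q_{l,i}$ and $\pi_l$ be the squared norms of the projections of $u_l$ onto $Q_{l,i}$ and $V_l$. The blocks $O_{l,i}$ have orthogonal ranges, so
$$\pi_{l+1}=\frac1\nu\sum_iq_{l,i}.$$

Until $u_0$ is announced, it is independent of the matrices and subspaces. So at that moment $\mathbb Eq_{l,i}\to0$ as $h\to\infty$. A later absorption adds to $Q_{l,i}$ a uniform direction in $Q_{l,i}^\perp$. This direction is conditionally independent of $u_l$, which depends only on $u_0,O_0,\dots,O_{l-1}$. It therefore increases $q_{l,i}$ by at most $1/\dim Q_{l,i}^\perp$ in expectation. Let $Z$ be the sum of all these initial values and increases. Then $\mathbb EZ\to0$.

Let $\pi_l(\tau)$ be the value after the absorptions of the $\tau$-th turn following the announcement. Advancing $i$ in turn $\tau'$ sets $q_{l,i}=\pi_l(\tau')$. Different indices were last advanced in different turns. Hence
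$$\pi_{l+1}(\tau)\le\frac1\nu\sum_{\tau'<\tau}\pi_l(\tau')+Z .$$
Since $\pi_0\le1$, induction gives $\pi_l(\tau)\le\binom{\tau-1}l\nu^{-l}+(t+1)^lZ$. In particular,
$$\pi_k(t+1)\le\Big(\frac{et}{k\nu}\Big)^k+(t+1)^kZ\le\frac{\eta^2}8+(t+1)^kZ .$$

Suppose a submitted vector $f$ is within $\eta$ of $x^*$. By (12), $\|f\|\le2$ and $\langle b,f\rangle\ge\eta$. Its blocks with $l\ge k$ lie in $V_k$, so $\pi_k(t+1)\ge\eta^2/4$. By Markov's inequality, the probability of this tends to zero. ∎

**STEP 2: Chain the systems.** Take $K$ independent links. From now on, $x$ ranges over the direct sum of their spaces, and $M_i,M$ are block diagonal. The vectors $a_j,x_j^*$ of link $j$ are padded with zeros. Add variables $\zeta_1,\dots,\zeta_K$ in the same space. These record the solved links, so that $x$ can stay bounded.

Let $S_{s,s'}$ be a smooth function that equals $0$ up to $s$, equals $1$ from $s'$ on, and has positive derivative in between. Let $\Omega(x)=\int_0^{\|x\|}S_{2,3}$, which is convex. Let $\varphi$ be smooth and constant outside $[-4,4]$, with $0\le\varphi'\le1$ and $\varphi(s)=s$ on $[-3,3]$. Define

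$$\begin{gathered}
\varrho_j=\|\zeta_j-x_j^*\|,\qquad p_j=S_{\eta/4,\eta/2}(\varrho_j)^2,\qquad\omega_j=p_j\Big(1-S_{0,1/2}\Big(\sum_{l<j}p_l\Big)\Big),\\
g_j=\varphi(\langle a_j,x\rangle)+\big(1-S_{\eta/2,\eta}(\|x-x_j^*\|)\big)\big(1-S_{\eta/4,6}(\varrho_j)\big),\\
\Psi(x,\zeta)=-\sum_j\omega_jg_j+\sum_j\big(C_1S_{\eta/8,\eta}(\varrho_j)+\Omega(\zeta_j)\big).
\end{gathered}$$

The first sum and its derivatives up to order three are bounded by an absolute constant. To see this, differentiate along a unit direction whose $\zeta_l$-part has norm $e_l$. Then
$$|p_l'|\le C\sqrt{p_l}\,e_l,\qquad|p_l''|+|p_l'''|\le Ce_l^2.$$
Terms with $\sum_{l<j}p_l\ge1$ vanish near the point. The remaining indices form an initial segment on which $\sum p_l\le2$. By Cauchy–Schwarz, $\sum|p_l^{(i)}|\le C$ on this segment for $0\le i\le3$. The product and chain rules give the claim.

The second sum is separable. Hence $\nabla_x\Psi$, $\nabla^2\Psi$ and $\nabla^3\Psi$ are bounded, and $\Psi(0)-\inf\Psi\le CK$.

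Say that $(x,\zeta)$ *touches* link $j$ if $x$ or $\zeta_j$ is within $\eta$ of $x_j^*$. Suppose a point touches no link $l\ge j$. Then near that point $\Psi$ equals
$$\begin{aligned}\Psi^{(j)}={}&-\sum_{l<j}\omega_lg_l-\Big(1-S_{0,1/2}\Big(\sum_{l<j}p_l\Big)\Big)\varphi(\langle a_j,x\rangle)\\&+C_1\sum_{l<j}S_{\eta/8,\eta}(\varrho_l)+C_1(K-j+1)+\sum_l\Omega(\zeta_l).\end{aligned}$$
This function depends only on $a_j$ and on the links before $j$.

**Lemma 5.** Let $\Omega_0\ge0$ be smooth, convex and zero on the unit ball. Put
$$f(x,\zeta)=\tfrac12\langle x,Mx\rangle+\Omega_0(x)+\Psi(x,\zeta).$$
There are absolute constants $C_1,\eta_1>0$ such that $\|\nabla f\|\ge\eta_1$ at every point that does not touch link $K$.

*Proof.* Let $j$ be the first index with $\varrho_j>\eta/4$. Let $\partial$ be the derivative in $\zeta_j$ along $(\zeta_j-x_j^*)/\varrho_j$. By convexity, $\partial\Omega(\zeta_j)\ge\Omega(\zeta_j)/\varrho_j\ge0$.

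If $\varrho_j\le\eta/2$, then $\partial f\ge C_1\min_{[\eta/4,\eta/2]}S'_{\eta/8,\eta}-C\ge1$ for large $C_1$.

Otherwise, small changes of $x$ and $\zeta_j$ leave $\omega_j=1$ and all other $\omega_l=0$. Put $e=x-x_j^*$. There are two cases.

- Suppose $\|e\|\ge\eta/2$. Along $e$, the function $\Omega_0$ and the radial part of $-g_j$ have nonnegative derivatives. So
$$\langle\nabla_xf,e\rangle\ge\langle e,Me\rangle+(1-\varphi')\langle a_j,e\rangle\ge\|e\|^2/2,$$
because $\varphi'\ne1$ forces $\|e\|>2$. Thus $\|\nabla f\|\ge\eta/4$.
- Suppose $\|e\|<\eta/2$. Then $\partial f\ge S'_{\eta/4,6}(\varrho_j)+\Omega(\zeta_j)/\varrho_j$. The first term has a positive minimum on $[\eta/2,5]$. For $\varrho_j\ge5$, the second is at least $(\varrho_j-4)/\varrho_j\ge1/5$. ∎

**STEP 3: Embed the chain in either level.** Set
$$\sigma=\frac{2\sqrt\epsilon}{\eta_1},\qquad r=\max\{\sqrt\sigma,5\sqrt\nu\,\sigma\},\qquad k=\Big\lfloor\Big(\frac r{5\sqrt\nu\,\sigma}\Big)^{1/2}\Big\rfloor,\qquad K=\Big\lfloor\frac\Delta{C_2\sigma r}\Big\rfloor .$$
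For small $c_0$ we have $r\le1$ and $K\ge1$. The matrices $H_i=(\sigma/r)M_i$ have norm at most $1$. Let $H$ be their mean.

The outer variable is $(x,\zeta)$. Put $\chi(x)=1-S_{4,5}(\|x\|)$ and
$$F_0=\sigma r\,\Psi(x/r,\zeta/r)+C_3\Omega(x).$$
The second and third derivatives of $F_0$ are bounded, because $\sigma/r\le\sigma/r^2\le1$.

In cases (a) and (c), take
$$F_j=F_0+\tfrac12\chi(x)\langle x,H_jx\rangle,\qquad G_i=\tfrac12y^2,$$
with all $H_j$ equal in case (c). In case (b), take
$$F_j=F_0+\tfrac12\chi(x)\chi(y)\langle x,y\rangle,\qquad G_i=\tfrac12\|y\|^2-\langle y,H_ix\rangle ,$$
so that $y^\star=Hx$.

In every case, Assumptions 1–3 hold with absolute constants, and $\xi(0)=0$. The function $\Phi-F_0$ is nonnegative, has bounded gradient, and equals $\frac12\langle x,Hx\rangle$ for $\|x\|\le4$. So the initial gap is at most $\Delta$ for large $C_2$.

For large $C_3$, we have $\|\nabla\Phi\|>1$ wherever $\|x\|\ge3$. Wherever $\|x\|<3$, we have $\Phi=\sigma rf(x/r,\zeta/r)$ with $f$ as in Lemma 5. Hence $\|\nabla\Phi\|^2\le\epsilon$ forces $(x/r,\zeta/r)$ to touch link $K$.

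**STEP 4: Count the calls.** Call each restricted operation (an outer sample, an inner sample or a round) a *tick*. Attach every unrestricted sample to the next tick, and attach the output to one extra tick. Suppose there are at most $K(t+1)$ ticks. Pad with empty ticks, and split them into $K$ periods of length $t+1$.

Consider a simulated run in which $\Psi^{(j)}$ replaces $\Psi$ during period $j$. Fix $j$ and condition on all other links. Through period $j$, this run defines a player for link $j$ as in Lemma 4:

- Unrestricted samples do not involve that link's matrices.
- A tick needs only products of the queried points and directions with one $M_i$.
- The vector $a_j$ is first needed in period $j$, and it is a function of $u_0$.

At each tick, the player also submits the link-$j$ parts of $x/r$ and $\zeta_j/r$ for all attached points. The lists have length $\mathcal O(T+1)$.

By Lemma 4 and a union bound, for large $h$ the following holds with probability at least $9/10$: for every $j$, no point in the first $j$ periods touches link $j$. On this event the simulated answers equal the true ones. So the two runs coincide, and the output fails. Finally, for absolute constants $c_1,c_2,c_3>0$,
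$$K(t+1)\ge\frac{c_1\Delta\nu k}{\sigma r}\ge c_2\Delta\,\nu^{3/4}\sigma^{-3/2}r^{-1/2}\ge c_3\Delta\psi(\nu).$$
Since $\psi(1)=\epsilon^{-7/8}$, all three cases follow. ∎

### B.3 Proof of Theorem 3

Put $\sigma=D/J$. By the test, Lemma 1 and Assumption 4, the output of a run satisfies
$$\Phi(\bar x)-\inf\Phi+\|\xi(\bar z)\|^2\le C_*\sigma^2/\mu_\Phi$$
for a constant $C_*$. Given a current bound $\Delta_k$, the choice $\sigma_k=(\mu_\Phi\Delta_k/(2C_*))^{1/2}$ therefore halves it.

If initially $\sigma_0>\lambda$, first run with $J=1$ and $D=\lambda$. This costs $\mathcal O(\Delta)$ iterations and lowers the bound to $C_*\lambda^2/\mu_\Phi$. We may thus assume $\sigma_k\le\lambda$ for all $k$.

Start run $k$ from the previous output, with
$$J=\big\lfloor\min\{\mu_\Phi^{-1/2},(\lambda/\sigma_k)^{1/4}\}\big\rfloor,\qquad D=\sigma_kJ\le\lambda J^{-3}.$$
By Proposition 1, its expected number of iterations is
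$$\mathcal O\Big(J+\frac1{\mu_\Phi J}\Big)=\mathcal O\big(\mu_\Phi^{-1/2}+\mu_\Phi^{-7/8}\Delta_k^{1/8}\big).$$
Level $\ell$ uses $\mathcal O(n_\ell)$ samples plus $\mathcal O(n_\ell^{3/4})$ times this bound. Summing over the $\mathcal O(\log(2\Delta/\epsilon))$ halvings proves the theorem. ∎
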